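# Mechanism Design with Unknown Correlated Distributions: How Much Can Samples Recover?

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller faces one bidder whose value is correlated with an external signal. Types and signals are finite, and distinct types have distinct values. The seller knows the marginal distribution of types. The bidder knows the joint distribution and reports before seeing the seller's samples from it. Participation is ex-interim, and payments may have either sign and need not be uniformly bounded.

Albert, Conitzer, and Stone showed that the optimal revenue is inapproximable without samples. We determine the worst-case approximation factor for every number of samples. Suppose the optimal revenue is at most $\Gamma$ times that of the best posted price. With zero or one sample, the factor is $\Gamma$. With any finite number $m\ge2$ of samples, it is exactly $1+\ln\Gamma$. For at most $n$ types, the two factors are $n$ and $(1+o(1))\ln n$. The lower bounds need only a binary signal. Moreover, on every family of distributions, two samples give the same factor as any larger number.

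## 1 Introduction

In a thin market, a seller cannot count on competition to raise prices, and revenue depends on what she knows about the bidder. Correlation is especially valuable knowledge. If the bidder's value is suitably correlated with something the seller observes, she can collect the entire surplus (Crémer and McLean 1985, 1988). With $n$ types this can be almost $n$ times the revenue of a posted price. The mechanism that does so depends on the joint distribution, which the seller can usually only sample.

Albert, Conitzer, and Stone (2017), henceforth ACS, study a sequence of distributions converging to a limit $\pi^*$ that satisfies an interiority assumption. Their main theorem says that the revenue of any one mechanism along the sequence is asymptotically at most the optimal revenue at $\pi^*$. If $\pi^*$ is independent, the whole benefit of correlation is lost. They state as a corollary that finitely many samples do not change this.

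The corollary needs care. If the samples are hidden from the bidder and payments are not uniformly bounded, it fails with two samples (Section 3.5). It is therefore not clear whether a seller with enough samples faces any obstacle at all.

### Contribution

We show that she does, and we find its exact size. The model is that of ACS, with one bidder and a known marginal; we take the values to be distinct and the samples to be hidden. The worst-case approximation factors are as follows.

| Samples | Optimal revenue at most $\Gamma$ times posted-price revenue | At most $n$ types |
|---|---|---|
| $0$ (essentially ACS) | $\Gamma$ | $n$ |
| $1$ | $\Gamma$ | $n$ |
| any $m\ge2$ | $1+\ln\Gamma$ | $(1+o(1))\ln n$ |

The main result is the last row. Its lower bound holds even if the seller chooses the number of samples adaptively, provided that she stops almost surely and that payments are bounded for each report. It comes from a different source than the ACS bound. An information rent conceded at one distribution must be nearly matched at all nearby distributions, and nested limits make these rents accumulate.

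We also strengthen the ACS theorem on its own terms. We give it a linear rate, and we extend it to one sample when the family is rich enough.

## 2 Background

### Problem Description

A seller has one item. The bidder's type $\theta$ lies in a finite set $\Theta$ with $|\Theta|\ge2$. The values $v(\theta)\ge0$ are distinct, and $\bar v$ is the largest. The signal $\omega$ lies in a finite set $\Omega$ with $|\Omega|\ge2$. Types have a known marginal $f$ with full support, and $\Delta_f$ is the set of distributions on $\Theta\times\Omega$ with this marginal.

**Definition 1 (Static Mechanism).** A static mechanism assigns an allocation probability $p(\eta,\omega)\in[0,1]$ and a payment $x(\eta,\omega)\in\mathbb R$ to each reported type $\eta$ and signal $\omega$. Under $\pi$, type $\theta$ obtains
$$\sum_\omega\pi(\omega|\theta)\big(v(\theta)p(\eta,\omega)-x(\eta,\omega)\big)$$
from reporting $\eta$. His *rent* is his utility from reporting $\theta$. The mechanism is *feasible for $\pi$* if truthful reporting is optimal (IC) and all rents are nonnegative (IR).

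Let $\mathrm{OPT}(\pi)$ be the largest expected revenue of a static mechanism feasible for $\pi$. Let $W=\sum_\theta f(\theta)v(\theta)$ be the full surplus, and let $R$ be the revenue of the best posted price. Since $f(\theta)v(\theta)\le R$ for each $\theta$,
$$0<R\le \mathrm{OPT}(\pi)\le W\le|\Theta|R.$$
If type and signal are independent, then $\mathrm{OPT}(\pi)=R$. Indeed, the signal is then only a randomization device, and a posted price is optimal for a single bidder (Myerson 1981; Riley and Zeckhauser 1983).

### Unknown Distributions and Samples

The seller knows only that $\pi$ lies in a nonempty family $\mathcal P\subseteq\Delta_f$. The bidder knows $(\theta,\pi)$.

**Definition 2 (Mechanism with Samples).** The bidder reports a pair $(\eta,\sigma)\in\Theta\times\mathcal P$. The seller then observes $\omega$ and $m$ independent samples from $\pi$, which are independent of $(\theta,\omega)$. The allocation and payment depend on the report, the signal and the samples.

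We write $m=\infty$ for *sequential* mechanisms. These draw samples until a stopping rule halts them. The rule may depend on the report and the signal, and it must halt almost surely under every $\pi\in\mathcal P$. For each report the payments must be bounded, by a bound that may depend on the report.

A mechanism is *feasible* if, for every $(\theta,\pi)\in\Theta\times\mathcal P$, the truthful report maximizes expected utility and gives a rent $u(\theta,\pi)\ge0$. Its expected revenue under $\pi$ is $\mathrm{Rev}(\pi)$.

Every mechanism with finitely many samples is also a sequential mechanism.

**Definition 3 (Approximation Factor).** Let $\alpha_m(\mathcal P)$ be the infimum of the numbers $c\ge1$ for which some feasible $m$-sample mechanism has $\mathrm{Rev}(\pi)\ge\mathrm{OPT}(\pi)/c$ for all $\pi\in\mathcal P$. Let
$$\Gamma(\mathcal P)=\sup_{\pi\in\mathcal P}\mathrm{OPT}(\pi)/R .$$

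A posted price shows that $\Gamma(\mathcal P)\ge\alpha_0(\mathcal P)\ge\alpha_1(\mathcal P)\ge\dots\ge\alpha_\infty(\mathcal P)$.

## 3 Learning Optimal Mechanisms

**Theorem 1 (Approximability of the Optimal Mechanism).**

(a) For all values, marginals and signal sets, $\alpha_0(\Delta_f)=\alpha_1(\Delta_f)=\Gamma(\Delta_f)=W/R$.

(b) For every $\Gamma>1$ and $c<1+\ln\Gamma$, there is an instance with two signals and a countable compact family $\mathcal P$ such that $\Gamma(\mathcal P)\le\Gamma$ and $\alpha_\infty(\mathcal P)>c$.

(c) For every family $\mathcal P\subseteq\Delta_f$,
$$\alpha_2(\mathcal P)=\alpha_3(\mathcal P)=\dots=\alpha_\infty(\mathcal P)\le1+\ln\Gamma(\mathcal P).$$

(d) The supremum of $\alpha_m$ over instances with at most $n$ types is $n$ for $m\le1$. For $2\le m\le\infty$, it lies between $\ln n-\ln\ln n-5$ and $\ln n+1$.

We prove the negative results first and then construct the mechanisms that match them.

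### 3.1 Interior Points: One Sample Does Not Help

For finite $m$, the bidder's belief about the signal and the samples is
$$\beta_m(\theta,\pi)=\pi(\cdot|\theta)\otimes\pi^{\otimes m}.$$

**Definition 4 (Interior Point).** A distribution $\pi^*\in\Delta_f$ is *$m$-interior for $\mathcal P$* if every $\beta_m(\theta,\pi^*)$ lies in the relative interior of the convex hull of $\beta_m(\Theta\times\mathcal P)$.

ACS assume that each $\pi^*(\cdot|\theta)$ is a strictly convex combination of $|\Omega|$ affinely independent conditional distributions from the family. This implies that $\pi^*$ is $0$-interior, so the next theorem contains theirs. Write $d(\pi,\pi^*)=\max_\theta\|\pi(\cdot|\theta)-\pi^*(\cdot|\theta)\|_1$.

**Theorem 2 (Revenue Near an Interior Point).** Let $m$ be finite and let $\pi^*$ be $m$-interior for $\mathcal P$. For every feasible $m$-sample mechanism there is a constant $C$ such that
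$$\mathrm{Rev}(\pi)\le\mathrm{OPT}(\pi^*)+C\,d(\pi,\pi^*)\qquad\text{for all }\pi\in\mathcal P.$$
A single $C$ serves for all such mechanisms whose revenue is nonnegative throughout $\mathcal P$.

*Proof.* Work in the affine hull of $\beta_m(\Theta\times\mathcal P)$, with the $\ell^1$ norm. Each $\beta_m(\theta,\pi^*)$ is surrounded by a small simplex whose vertices are finite convex combinations of beliefs. So there are a finite set $S\subseteq\Theta\times\mathcal P$ and $r>0$ such that $\operatorname{conv}\beta_m(S)$ contains the closed ball of radius $2r$ around each $\beta_m(\theta,\pi^*)$.

Let $\bar U$ be the largest rent on $S$. Our constant will depend on the mechanism only through an upper bound on $\bar U$. Nonnegative revenue gives $\bar U\le W/\min_\theta f(\theta)$, which yields the last claim.

Fix $\pi\in\mathcal P$ and put $d=d(\pi,\pi^*)$. Then $\|\beta_m(\theta,\pi)-\beta_m(\theta,\pi^*)\|_1\le(m+1)d$. If $(m+1)d>r$, the claim holds with $C=(m+1)W/r$. Assume therefore that $(m+1)d\le r$.

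The expected payment for the report $(\eta,\pi)$ is an affine function $X$ of the belief. By IC, $X\ge-\bar U$ on $\beta_m(S)$, and hence on the ball of radius $r$ around $\beta_m(\eta,\pi)$. By IR, $X\le\bar v$ at the center of that ball. Thus $X$ is $(\bar v+\bar U)/r$-Lipschitz. Replacing $\beta_m(\theta,\pi)$ by $\beta_m(\theta,\pi^*)$ changes the expected payment and the expected utility of this report by at most
$$\xi=\Big(\bar v+\frac{\bar v+\bar U}{r}\Big)(m+1)d .$$

Form a static mechanism that treats a report $\eta$ as $(\eta,\pi)$ and averages over samples drawn from $\pi^*$. Under $\pi^*$, it violates each constraint by at most $2\xi$ and earns at least $\mathrm{Rev}(\pi)-\xi$. Let $\Lambda$ be the sum of the IC and IR multipliers in a fixed optimal dual solution of the linear program for $\mathrm{OPT}(\pi^*)$. Duality gives $\mathrm{Rev}(\pi)-\xi\le\mathrm{OPT}(\pi^*)+2\Lambda\xi$. ∎

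**Lemma 3 (Interiority Survives One Sample).** Every $\pi^*\in\Delta_f$ with full support is $1$-interior for $\Delta_f$.

*Proof.* Suppose this fails at a type $\theta$. Then some affine function is nonnegative on all beliefs, vanishes at $\beta_1(\theta,\pi^*)$, and does not vanish on all beliefs. Identify $\pi$ with its conditionals $b_\eta=\pi(\cdot|\eta)$. The value of the function at $\beta_1(\eta,\pi)$ has the form $\langle b_\eta,g(\pi)\rangle$, where
$$g(\pi)=g^*+\sum_{\tau\in\Theta}M_\tau(b_\tau-b^*_\tau)\in\mathbb R^\Omega$$
and each $M_\tau$ is a linear map on $Z=\{h\in\mathbb R^\Omega:\sum_\omega h_\omega=0\}$.

Fix $\eta\ne\theta$ and $h,h'\in Z$. Since $\pi^*$ has full support, the polynomial
$$\varphi(s,t)=\langle b^*_\theta+sh,\ g^*+sM_\theta h+tM_\eta h'\rangle$$
has a local minimum at the origin. Its derivative in $t$ vanishes there, so $\langle b^*_\theta,M_\eta h'\rangle=0$. Its Hessian is positive semidefinite and $\varphi_{tt}=0$, so $\varphi_{st}=\langle h,M_\eta h'\rangle=0$. Since $b^*_\theta$ and $Z$ span $\mathbb R^\Omega$, we get $M_\eta=0$.

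Hence $g$ depends only on $b_\theta$. Take any $\eta\neq\theta$ and let $b_\eta$ range over the point masses. This shows that every coordinate of $g$ is nonnegative. Since $\langle b^*_\theta,g^*\rangle=0$ and $b^*_\theta$ has full support, $g^*=0$. Each coordinate of $g$ is now a nonnegative affine function on a simplex that vanishes at an interior point. So $g\equiv0$, a contradiction. ∎

*Proof of Theorem 1(a).* Fix two signals $\omega_+$ and $\omega_-$. For small $|t|$, define
$$\pi_t(\omega_\pm|\theta)=\frac1{|\Omega|}\pm t\,v(\theta),\tag{1}$$
and give every other signal probability $1/|\Omega|$. For $t\ne0$, the seller can always allocate the item and charge $(\mathbf 1[\omega=\omega_+]-1/|\Omega|)/t$. Each type pays his value in expectation, so $\mathrm{OPT}(\pi_t)=W$.

The distribution $\pi_0$ is independent. By Theorem 2 and Lemma 3, every feasible one-sample mechanism on $\Delta_f$ has $\mathrm{Rev}(\pi_t)\le R+O(|t|)$. Hence $\alpha_1(\Delta_f)\ge W/R=\Gamma(\Delta_f)$. ∎

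For $v(\theta)=L^\theta$ and $f(\theta)\propto L^{-\theta}$ on $\{1,\dots,n\}$, the ratio $W/R$ tends to $n$ as $L\to\infty$. This proves Theorem 1(d) for $m\le1$. The ratio is continuous in $L$ and tends to $1$ as $L\downarrow1$, so every $\Gamma>1$ occurs as some $W/R$.

The interior-point argument cannot reach two samples. For independent $s_1,s_2\sim\pi$ and any $\sigma\in\Delta_f$,
$$D_\sigma(s_1,s_2)=\mathbf 1[s_1=s_2]-\sigma(s_1)-\sigma(s_2)+\|\sigma\|_2^2
\quad\text{has mean}\quad\|\pi-\sigma\|_2^2.\tag{2}$$
Taking $\sigma=\pi^*$ gives a supporting hyperplane. So $\pi^*$ is never $2$-interior, unless $\mathcal P=\{\pi^*\}$.

### 3.2 Rents Persist Near a Distribution

We need a constraint that holds for every number of samples.

**Definition 5 (Stable Plan).** A *plan* assigns to each $\pi\in\mathcal P$ a static mechanism feasible for $\pi$. It is *stable* if the rent of every type is a lower semicontinuous function of $\pi\in\mathcal P$.

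**Lemma 4 (Mechanisms Induce Stable Plans).** Every feasible sequential mechanism induces a stable plan with the same rents and revenues.

*Proof.* For each $\pi$, average the outcome of the report $(\eta,\pi)$ over samples from $\pi$. This gives a static mechanism feasible for $\pi$, with the same rents and revenue.

Now fix a type $\theta$ and a report, and let $B$ bound the absolute value of the realized utility. The expected utility plus $B$ is a sum over signals $\omega$ and finite histories $(s_1,\dots,s_\ell)$ at which sampling stops. Each term is a nonnegative constant times $\pi(\omega|\theta)\prod_i\pi(s_i)$. A sum of nonnegative continuous functions is lower semicontinuous. By IC, $u(\theta,\cdot)$ is the supremum of these expected utilities over all reports, so it is lower semicontinuous too. ∎

### 3.3 Inapproximability with Any Number of Samples

We divide the types into blocks with increasing values. At a distribution of level $j$, an informed seller can collect the surplus of block $j$. However, selling to that block gives all later blocks almost the same allocation almost for free. Distributions of level $j+1$ lie arbitrarily close, and there the seller must still pay those rents. She therefore has one unit of allocation probability to divide among all the levels.

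**Theorem 5 (Nested Limits).** Let $1=T_0<T_1<\dots<T_k$, let $0<w\le1$, and let $\zeta>w$. There is an instance with two signals, $2+\sum_{j=1}^k\lceil T_j/w\rceil$ types, and a countable compact family $\mathcal P$ such that $\Gamma(\mathcal P)\le T_k+\zeta$ and
$$\alpha_\infty(\mathcal P)\ge\frac{H}{1+\zeta},\qquad\text{where } H=1+\sum_{j=0}^{k-1}\Big(1-\frac{T_j}{T_{j+1}}\Big).$$

**The types.** Let $\Theta=\{0,1,\dots,N\}$. Split $\{1,\dots,N\}$ into consecutive blocks $B_0=\{1\},B_1,\dots,B_k$, with $|B_j|=\lceil T_j/w\rceil$ for $j\ge1$. Write $B_{\le j}=B_0\cup\dots\cup B_j$. Give each $\theta\in B_j$ the weight $a(\theta)=T_j/|B_j|$. Outside $B_0$, all weights are at most $w$.

For $L\ge3$ and $\theta\ge1$, set
$$v(\theta)=L^\theta,\qquad f(\theta)=a(\theta)L^{-\theta}.$$
Type $0$ has value $0$ and takes the remaining probability, which is at least $1/2$. We have $R\ge f(1)v(1)=1$, and $W=\sum_jT_j$ does not depend on $L$. Put $\delta=(3+2W)/L$, and choose $L$ so large that $w+2\delta W\le\zeta$.

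**The distributions.** Let $\Omega=\{0,1\}$, fix any $\kappa\in(0,1/2)$, and put $E=L^{N+1}$. A distribution of *level* $j\in\{0,\dots,k\}$ is specified by integers $0<\ell_1<\dots<\ell_j$. It has $\pi(1|\theta)=\frac12+\kappa z(\theta)$, where
$$z(0)=1,\qquad z(1)=\frac1L,\qquad
z(\theta)=\begin{cases}v(\theta)E^{-\ell_i}&\text{if }\theta\in B_i,\ 1\le i\le j,\\[2pt] 0&\text{if }\theta\in B_i,\ i>j.\end{cases}$$
Let $\mathcal P$ consist of all these distributions. We record four properties.

1. For $\theta\ge1$ we have $z(\theta)\le1/L$. If $\theta$ lies in a later block than $\eta$, then $z(\theta)\le z(\eta)$. Both facts follow from $1\le v(\theta)\le E/L$.
2. A distribution of level $j<k$ is a limit of distributions of level $j+1$, obtained by letting $\ell_{j+1}\to\infty$.
3. The family is countable and compact. Any sequence has a subsequence of constant level in which an initial segment of the $\ell_i$ is constant and the rest diverge. That subsequence converges to the distribution specified by the initial segment.
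4. At level $j$, $\mathrm{OPT}(\pi)\ge T_j$. For $j=0$ this follows from $R\ge1$. For $j\ge1$, offer the item for the payment $(\omega-\frac12)E^{\ell_j}/\kappa$, and let the bidder decline if he wishes. The expected payment is nonnegative for every type and equals $v(\theta)$ on $B_j$.

For the next two lemmas, fix $\pi\in\mathcal P$ and a static mechanism that is feasible for $\pi$ and has nonnegative revenue. For $\theta\ge1$, let $q(\theta)$ be the expected allocation of type $\theta$, and let $y(\theta)$ be his rent divided by $v(\theta)$.

**Lemma 6 (Sales Create Rents).** If $1\le\eta<\theta$ and $z(\theta)\le z(\eta)$, then $y(\theta)\ge q(\eta)-\delta$.

*Proof.* Let $X(z)$ be the expected payment for the report $\eta$ when $\omega=1$ has probability $\frac12+\kappa z$. This is affine in $z$. Since revenue is nonnegative, the rent of type $0$ is at most $W/f(0)\le2W$. So IC for type $0$ gives $X(1)\ge-2W$. IR for type $\eta$ gives $X(z(\eta))\le v(\eta)$.

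By property 1, $z(\eta)=\lambda z(\theta)+(1-\lambda)\cdot1$ for some $\lambda\in[\frac12,1]$. Therefore
$$X(z(\theta))\le\frac{v(\eta)+2W(1-\lambda)}{\lambda}\le2v(\eta)+2W .$$
If type $\theta$ reports $\eta$, he receives the item with probability at least $q(\eta)-1/L$. By IC,
$$y(\theta)\ge q(\eta)-\frac1L-\frac{2v(\eta)+2W}{v(\theta)}\ge q(\eta)-\delta.\qquad∎$$

**Lemma 7 (Rents Limit Revenue).** Suppose $\pi$ has level $j$, and let $0=A_{-1}\le A_0\le\dots\le A_j$. Assume that $q(\theta)\le A_j$ on $B_{\le j}$, and that $y(\theta)\ge A_{i-1}-2\delta$ on $B_i$ for each $i\le j$. Then the revenue is at most
$$\sum_{i=0}^jT_i(A_i-A_{i-1})+\zeta .$$

*Proof.* Type $0$ pays at most zero in expectation, so the revenue is at most $\sum_{\theta\ge1}a(\theta)(q(\theta)-y(\theta))$.

First consider $B_{\le j}$. Put $A'_{-1}=0$ and $A'_i=\max\{A_i,\max_{\eta\in B_{\le i}}q(\eta)\}$. Then $A'_i\ge A_i$ and $A'_j=A_j$. For $\theta\in B_i$, Lemma 6 and the hypothesis give
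$$q(\theta)-y(\theta)\le A'_i-A'_{i-1}+2\delta .$$
Block $B_i$ has total weight $T_i$, and summation by parts gives
$$\sum_{i=0}^jT_i(A'_i-A'_{i-1})=T_jA'_j-\sum_{i=0}^{j-1}(T_{i+1}-T_i)A'_i\le\sum_{i=0}^jT_i(A_i-A_{i-1}).$$

The types in the later blocks all have $z=0$ and weight at most $w$. List them in increasing order and track the running maximum of $q$ over them, starting from $0$. By Lemma 6 and IR, $q(\theta)-y(\theta)$ is at most $\delta$ plus the increase of this maximum at $\theta$. The increases are nonnegative and sum to at most $1$, so they contribute at most $w$.

All the terms in $\delta$ together contribute at most $2\delta W$, and $w+2\delta W\le\zeta$. ∎

*Proof of Theorem 5.* Apply Lemma 7 to an optimal mechanism, with $A_j=1$ and all earlier $A_i=0$. This gives $\mathrm{OPT}(\pi)\le T_j+\zeta$ at level $j$. Since $R\ge1$, we get $\Gamma(\mathcal P)\le T_k+\zeta$.

Now suppose a feasible sequential mechanism earns at least $\mathrm{OPT}/c$ on $\mathcal P$. Take its stable plan from Lemma 4, and write $q(\theta,\pi)$ and $y(\theta,\pi)$ for the quantities above. We choose distributions $\pi^0,\dots,\pi^k$, with $\pi^j$ of level $j$, and define
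$$A_{-1}=0,\qquad A_j=\max\Big\{A_{j-1},\ \max_{\eta\in B_{\le j}}q(\eta,\pi^j)\Big\}.$$
We maintain the invariant
$$y(\theta,\pi^j)>A_{\min\{i,j\}-1}-2\delta\qquad\text{for all }i\text{ and all }\theta\in B_i.\tag{3}$$

Let $\pi^0$ be the distribution of level $0$. It satisfies (3) by IR. Suppose $\pi^j$ satisfies (3), with $j<k$. For $\theta\in B_i$ with $i>j$, Lemma 6 gives $y(\theta,\pi^j)\ge q(\eta,\pi^j)-\delta$ for every $\eta\in B_{\le j}$. Together with (3), this gives $y(\theta,\pi^j)>A_j-2\delta$.

Thus $\pi^j$ itself satisfies all the inequalities required of $\pi^{j+1}$. They are strict and finite in number, so by stability they hold in a neighborhood of $\pi^j$ in $\mathcal P$. By property 2, that neighborhood contains a distribution of level $j+1$. We take it as $\pi^{j+1}$.

Put $S_{-1}=0$ and $S_j=\sum_{i=0}^jT_i(A_i-A_{i-1})$. Lemma 7 and property 4 give $S_j\ge T_j/c-\zeta$. Hence
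$$1\ge A_k=\sum_{j=0}^k\frac{S_j-S_{j-1}}{T_j}
=\frac{S_k}{T_k}+\sum_{j=0}^{k-1}S_j\Big(\frac1{T_j}-\frac1{T_{j+1}}\Big)\ge\frac Hc-\zeta .$$
The last step uses that the coefficients of the $S_j$ are positive and sum to $1/T_0=1$. So $c\ge H/(1+\zeta)$. ∎

*Proof of Theorem 1(b).* Choose $T\in(1,\Gamma)$ with $1+\ln T>c$, and set $T_j=T^{j/k}$. Then $H=1+k(1-T^{-1/k})$, which tends to $1+\ln T$. Apply Theorem 5 with $k$ large, $\zeta$ small and $w=\zeta/2$. ∎

*Proof of the logarithmic lower bound in Theorem 1(d).* For $n<200$ the bound is less than $1$, so assume $n\ge200$. Set
$$w=\frac1{\ln n},\qquad \zeta=\frac{3w}{2},\qquad K=\Big\lfloor\sqrt{\frac{n}{4\ln n}}\Big\rfloor,\qquad T_j=\Big(\frac K{K-j}\Big)^2\quad(0\le j\le k=K-1).$$
The number of types is at most $(2/w)\sum_{j=0}^kT_j\le4K^2\ln n\le n$. Moreover,
$$H=\sum_{r=1}^K\Big(\frac2r-\frac1{r^2}\Big)\ge2\ln(K+1)-1.65\ge H_0:=\ln n-\ln\ln n-3.1 .$$
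Since $0\le H_0\le\ln n$, we get $H/(1+\zeta)\ge H_0(1-\zeta)\ge H_0-1.5$. ∎

### 3.4 Two Samples Attain the Bound

The lower bound used the samples only through stability. We now show that, up to an arbitrarily small loss, stability is the only constraint.

We use the static mechanism $M^\circ$ with $p(\eta,\omega)=v(\eta)/\bar v$ and $x(\eta,\omega)=v(\eta)^2/(2\bar v)$. It is feasible for every distribution and has nonnegative revenue. A type $\theta$ who reports $\eta\ne\theta$ loses $(v(\theta)-v(\eta))^2/(2\bar v)>0$.

**Theorem 8 (Two Samples Implement Stable Plans).** For every stable plan on $\mathcal P$ and every $\epsilon>0$, some feasible two-sample mechanism earns at least the plan's revenue minus $\epsilon$ at every $\pi\in\mathcal P$.

*Proof.* **Making incentives strict.** Mix the plan with $M^\circ$, giving $M^\circ$ a positive weight of at most $\epsilon/(2W)$. This costs at most $\epsilon/2$ in revenue. Call the new plan $(p_\pi,x_\pi)_{\pi\in\mathcal P}$ and its rents $u(\theta,\pi)$. It is stable, and every misreport of the type loses at least some $\gamma>0$ that does not depend on $\pi$.

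**Rounding the rents.** Let $h=\min\{\gamma,\epsilon/2\}$ and $\hat u=h\lceil u/h\rceil$, so that $u\le\hat u<u+h$. Fix $\sigma\in\mathcal P$. Since $u(\theta,\sigma)>\hat u(\theta,\sigma)-h$, stability gives $u(\theta,\pi)>\hat u(\theta,\sigma)-h$ near $\sigma$. Rounding up gives
$$\hat u(\theta,\pi)\ge\hat u(\theta,\sigma)\qquad\text{for all }\theta\text{ and all }\pi\in\mathcal P\text{ near }\sigma.\tag{4}$$

**The mechanism.** Fix a report $(\eta,\sigma)$, and write the first sample as $s_1=(\theta_1,\omega_1)$. Allocate with probability $p_\sigma(\eta,\omega)$ and charge
$$x_\sigma(\eta,\omega)-\hat u(\eta,\sigma)
+\frac{\mathbf 1[\theta_1=\eta]}{f(\eta)}\big(v(\eta)p_\sigma(\eta,\omega_1)-x_\sigma(\eta,\omega_1)\big)
+K_{\eta,\sigma}D_\sigma(s_1,s_2).$$
Here $D_\sigma$ is from (2), and $K_{\eta,\sigma}\ge0$ is chosen below. For this report, define
$$G(\theta,\pi)=\sum_\omega\pi(\omega|\theta)\big(v(\theta)p_\sigma(\eta,\omega)-x_\sigma(\eta,\omega)\big),$$
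$$V(\theta,\pi)=\hat u(\eta,\sigma)+G(\theta,\pi)-G(\eta,\pi).$$
The third term of the charge has mean $G(\eta,\pi)$. So a bidder $(\theta,\pi)$ who makes this report obtains
$$V(\theta,\pi)-K_{\eta,\sigma}\|\pi-\sigma\|_2^2.\tag{5}$$
For the truthful bidder, (5) equals $\hat u(\eta,\sigma)\ge0$. This proves IR.

**Incentive compatibility.** We must bound (5) by $\hat u(\theta,\pi)$. If $\theta=\eta$, then $V(\theta,\pi)=\hat u(\theta,\sigma)$ for all $\pi$. If $\theta\ne\eta$, then
$$V(\theta,\sigma)=\hat u(\eta,\sigma)-u(\eta,\sigma)+G(\theta,\sigma)<h+u(\theta,\sigma)-\gamma\le\hat u(\theta,\sigma).$$
By continuity of $V$ and by (4), there is $r>0$ such that
$$V(\theta,\pi)\le\hat u(\theta,\sigma)\le\hat u(\theta,\pi)$$
for all $\theta$ and all $\pi\in\mathcal P$ with $\|\pi-\sigma\|_2<r$.

The function $V$ is bounded, so we may choose $K_{\eta,\sigma}$ with $K_{\eta,\sigma}r^2\ge\sup V$. For all remaining $\pi$, (5) is then at most $0\le\hat u(\theta,\pi)$.

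**Revenue.** Truthful allocations agree with those of the mixed plan, and each rent has grown by less than $h$. The total loss is at most $\epsilon$. ∎

It remains to find a good stable plan.

**Lemma 9 (Local Robustness).** If $t<\mathrm{OPT}(\sigma)$, then some static mechanism is feasible and earns more than $t$ throughout an open neighborhood of $\sigma$ in $\Delta_f$.

*Proof.* Mix an optimal mechanism for $\sigma$ with a small amount of $M^\circ$, and lower all payments by a small constant. At $\sigma$, the revenue still exceeds $t$, and IR and all nontrivial IC constraints hold strictly. These finitely many strict inequalities persist near $\sigma$. ∎

**Lemma 10 (Meeting a Revenue Target).** For every $t>0$, some stable plan earns more than $t$ wherever $\mathrm{OPT}(\pi)>t$, and earns zero elsewhere.

*Proof.* Let $O=\{\pi\in\mathcal P:\mathrm{OPT}(\pi)>t\}$. For each $\sigma\in O$, Lemma 9 gives a mechanism $M_\sigma$ and a relatively open neighborhood $N_\sigma\subseteq\mathcal P$. Necessarily $N_\sigma\subseteq O$, so $O$ is open in $\mathcal P$.

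Since $O$ is a metric space, it has a locally finite continuous partition of unity $(\phi_\sigma)$ subordinate to $(N_\sigma)$. At $\pi\in O$, use the mechanism $\sum_\sigma\phi_\sigma(\pi)M_\sigma$. For fixed $\pi$, the constraints and the revenue are linear in the mechanism. So this mixture is feasible and earns more than $t$. Outside $O$, allocate nothing and charge nothing.

The rents are continuous and nonnegative on the open set $O$, and zero outside it. Hence they are lower semicontinuous. ∎

*Proof of Theorem 1(c).* By Lemma 4 and Theorem 8, two samples match the revenue of any feasible sequential mechanism up to $\epsilon$, at all $\pi$ simultaneously. Since $\mathrm{OPT}\ge R>0$, this gives $\alpha_2=\alpha_\infty$.

Let $\Gamma=\Gamma(\mathcal P)$. If $\Gamma=1$, a posted price is optimal. Otherwise fix a positive integer $J$ and set
$$\rho=\frac1{1+\ln\Gamma},\qquad \mu=\Gamma^{1/J},\qquad t_i=R\mu^i .$$
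Give weight $\rho$ to the best posted price. For each $i=1,\dots,J$, give weight $\rho(1-1/\mu)$ to the plan of Lemma 10 with target $t_i$. The total weight is at most $\rho(1+J\ln\mu)=1$, and we put the rest on not selling. A finite mixture of stable plans is stable.

Fix $\pi$, and let $j$ be the number of targets $t_1,\dots,t_J$ strictly below $\mathrm{OPT}(\pi)$. Then $\mathrm{OPT}(\pi)\le\mu t_j$, and the plan earns at least
$$\rho\Big(t_0+\sum_{i=1}^j(t_i-t_{i-1})\Big)=\rho t_j\ge\frac\rho\mu\,\mathrm{OPT}(\pi).$$
Apply Theorem 8, and let $\epsilon\to0$ and $J\to\infty$. ∎

Since $\Gamma(\mathcal P)\le|\Theta|$, this also completes the proof of Theorem 1(d).

### 3.5 A Single Converging Sequence

We return to the families that ACS consider.

**Corollary 11 (Sampling on a Converging Sequence).** Let $\pi_i\to\pi^*$ in $\Delta_f$, with $\pi_i\ne\pi^*$ for all $i$, and let $2\le m\le\infty$.

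(a) If $\mathcal P=\{\pi_i\}_i$, then $\alpha_m(\mathcal P)=1$.

(b) If $\mathcal P=\{\pi_i\}_i\cup\{\pi^*\}$, then $\alpha_m(\mathcal P)\le2-1/\Gamma(\mathcal P)$. For each $\Gamma>1$, the supremum of $\alpha_m$ over such instances with $\Gamma(\mathcal P)\le\Gamma$ is exactly $2-1/\Gamma$.

*Proof.* (a) Every point of $\mathcal P$ is isolated, so every plan is stable. Apply Theorem 8 to a plan of optimal mechanisms.

(b) Put $\rho=1/(2-1/\Gamma(\mathcal P))$. Take a mechanism $M$ and a neighborhood from Lemma 9, with $\sigma=\pi^*$ and $t=\mathrm{OPT}(\pi^*)-\epsilon$. Define a plan as follows.

- At $\pi^*$, use $M$ with weight $\rho$, and otherwise do not sell.
- At any other $\pi$ in the neighborhood, use $M$ with weight $\rho$ and an optimal mechanism for $\pi$ with weight $1-\rho$.
- Elsewhere, use an optimal mechanism.

The rents of $M$ are continuous and all other rents are nonnegative, so the plan's rents are lower semicontinuous at $\pi^*$. All other points are isolated. In the second case the revenue is at least
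$$\rho(R-\epsilon)+(1-\rho)\mathrm{OPT}(\pi)\ge\rho\,\mathrm{OPT}(\pi)-\epsilon,$$
and the final bound clearly holds in the other two cases. Apply Theorem 8.

For tightness, use Theorem 5 with $k=1$. Its family is one sequence together with its limit, and $H=2-1/T_1$. ∎

For an example of (a), take two signals, at least two positive values, and the distributions (1) with $t=(-1)^i/(4i\bar v)$. They converge to an independent distribution with optimal revenue $R<W$. They satisfy the ACS interiority assumption, because the conditionals lie on both sides of the limit. Yet one two-sample mechanism earns at least $W-\epsilon$ on every term.

So the sampling corollary of ACS does not hold in the model of Definition 2. It does hold if payments are bounded uniformly over reports, since such a bound directly supplies the Lipschitz estimate in the proof of Theorem 2. Their theorem without samples is unaffected.

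## 4 Related Work

**Unknown correlated distributions.** The closest work is ACS, continued by Albert, Conitzer, Lopomo, and Stone (2022). The model and the use of interiority to control payments are theirs, and Theorem 2 is a quantitative form of that approach. Fu, Haghpanah, Hartline, and Kleinberg (2014) introduced sample-dependent lotteries to extract the full surplus on finite families satisfying the Crémer–McLean condition. They also gave an impossibility result without samples, and asked about infinite families. Theorem 1 addresses infinite families for one bidder and a signal, including families whose members do not allow full extraction. Yang and Bei (2021) bound the number of samples needed to learn a near-optimal correlated auction in terms of parameters of the prior.

**Hidden samples.** Feng, Hartline, and Li (2021) and Tang, Tao, and Wang (2026) study pricing with one hidden sample, an informed buyer and no correlated signal. The latter characterize the implementable prices by concavity. Lemma 4 uses a similar envelope argument.

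**Limits of surplus extraction.** McAfee and Reny (1992) treat approximate extraction with a continuum of types. Neeman (2004) showed that rents can survive when beliefs do not determine preferences. Lemma 6 is in the same spirit.

**Techniques.** Identity (2) is a two-observation form of the quadratic score of Brier (1950); see Casalaina-Martin, Frongillo, Morgan, and Waggoner (2017). The gluing in Lemma 10 is the standard continuous-selection argument (Michael 1956). Mixing in a strictly truthful mechanism is also a standard device. The mixture over targets, and the summation that ends the proof of Theorem 5, are familiar from one-way trading (El-Yaniv, Fiat, Karp, and Turpin 2001) and from pricing with a known range of values (Eren and Maglaras 2010). The new step is to show that a seller with arbitrarily many samples faces a problem of this kind.

## 5 Conclusion

With one bidder, a known marginal and hidden samples, the first sample does not improve the worst-case factor. The second improves it from $\Gamma$ to $1+\ln\Gamma$, and further samples add nothing.

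Two questions remain. The bounds in terms of the number of types differ by an additive $\ln\ln n+O(1)$. Also, the two-sample mechanisms can use very large payments of both signs, and we have not determined the best factor under a given payment limit.

## References

- Albert, M., Conitzer, V., and Stone, P. (2017). Mechanism design with unknown correlated distributions: Can we learn optimal mechanisms? *AAMAS*, paper and slides.
- Albert, M., Conitzer, V., Lopomo, G., and Stone, P. (2022). Mechanism design for correlated valuations: Efficient methods for revenue maximization. *Operations Research*.
- Brier, G. (1950). Verification of forecasts expressed in terms of probability. *Monthly Weather Review*.
- Casalaina-Martin, S., Frongillo, R., Morgan, T., and Waggoner, B. (2017). Multi-observation elicitation. *COLT*.
- Crémer, J., and McLean, R. (1985). Optimal selling strategies under uncertainty for a discriminating monopolist when demands are interdependent. *Econometrica*.
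- Crémer, J., and McLean, R. (1988). Full extraction of the surplus in Bayesian and dominant strategy auctions. *Econometrica*.
- El-Yaniv, R., Fiat, A., Karp, R., and Turpin, G. (2001). Optimal search and one-way trading online algorithms. *Algorithmica*.
- Eren, S., and Maglaras, C. (2010). Monopoly pricing with limited demand information. *Journal of Revenue and Pricing Management*.
- Feng, Y., Hartline, J., and Li, Y. (2021). Revelation gap for pricing from samples. *STOC*.
- Fu, H., Haghpanah, N., Hartline, J., and Kleinberg, R. (2014). Optimal auctions for correlated buyers with sampling. *EC*.
- McAfee, R. P., and Reny, P. (1992). Correlated information and mechanism design. *Econometrica*.
- Michael, E. (1956). Continuous selections I. *Annals of Mathematics*.
- Myerson, R. (1981). Optimal auction design. *Mathematics of Operations Research*.
- Neeman, Z. (2004). The relevance of private information in mechanism design. *Journal of Economic Theory*.
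- Riley, J., and Zeckhauser, R. (1983). Optimal selling strategies: When to haggle, when to hold firm. *Quarterly Journal of Economics*.
- Tang, Z. G., Tao, Y., and Wang, S. (2026). Pricing with an informed buyer. arXiv:2602.18038.
- Yang, C., and Bei, X. (2021). Learning optimal auctions with correlated valuations from samples. *ICML*.
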